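# HOW MANY SOLUTIONS DOES THE AUBIN PROPERTY ALLOW? SHARP ORDERS FOR AFFINE QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the inclusion $0\in Mx+q+N(x;\Delta(A,b+Bx))$ in $\mathbb R^n$, where $\Delta(A,\beta)=\{u: Au\le\beta\}$ and $(q,b)$ is the parameter. Yao and Yen used the coderivative of $(x,\beta)\mapsto N(x;\Delta(A,\beta))$ to study the Aubin property of the solution map for $B=0$. The same coderivative governs that property for every $B$. We determine how far the Aubin property can be from local uniqueness. If $\operatorname{rank}B\le1$, it implies local uniqueness. In general, for fixed $n$ and at most $m$ active constraints, the largest number of local solutions compatible with it is of exact order $m^{\lfloor (n-1)/2\rfloor}$. This order is attained, for every $M$, when the constraint set depends on only two coordinates of $x$. We also find the exact order when the number of constraints depending on $x$ is bounded, and when the number of active constraints exceeds their rank by a fixed amount. In $\mathbb R^3$, for $m\ge3$, the maximum is exactly $\lfloor (m-1)/2\rfloor$.

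*Mathematics Subject Classification.* 49J40, 49J53, 49K40, 52B05.

*Key words and phrases.* Affine quasi-variational inequality, solution map, Aubin property, local metric regularity in Robinson's sense, multiplicity, deformed product.

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, and let $A,B$ be matrices of the same size with $n$ columns. An *affine quasi-variational inequality* asks for a point $x$ with

$$0\in Mx+q+N(x;\Delta(A,b+Bx)).\tag{1.1}$$

Here $N(x;\Delta)$ is the normal cone of convex analysis, taken to be empty if $x\notin\Delta$. We denote the solution set by $S(q,b)$ and fix $x_0\in S(q_0,b_0)$.

**Definition 1.1.** The map $S$ has the *Aubin property* around $(q_0,b_0,x_0)$ if, for some $\ell>0$ and some neighborhoods $U$ of $(q_0,b_0)$ and $V$ of $x_0$,
$$\operatorname{dist}(x,S(q,b))\le\ell(\|q-q'\|+\|b-b'\|)$$
whenever $(q,b),(q',b')\in U$ and $x\in S(q',b')\cap V$.

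**Definition 1.2.** The *multiplicity* of $S$ at $(q_0,b_0,x_0)$ is
$$\nu=\inf_{U,V}\ \sup_{(q,b)\in U}|S(q,b)\cap V|,$$
where $U$ and $V$ range over the neighborhoods of $(q_0,b_0)$ and $x_0$.

If $y$ belongs to the right-hand side of (1.1), then $x\in S(q-y,b)$. The Aubin property therefore gives a local bound for $\operatorname{dist}(x,S(q,b))$ by a multiple of the residual, that is, local metric regularity in Robinson's sense. Under the Aubin property, $\nu=1$ means that $S$ has a single-valued Lipschitz localization.

For a fixed polyhedron, Dontchev and Rockafellar [4] proved that the Aubin property in $q$ forces local uniqueness. Ma and Sun [9] extended this to fixed $C^2$-cone reducible sets. To let the polyhedron move, Yao and Yen [16] estimated the normal coderivative of
$$F_2(x,\beta)=N(x;\Delta(A,\beta)),$$
with the Aubin property and Robinson's regularity for $B=0$ as their goals. Their calculation was refined by Nam [13], Qui [14], and Huy and Yao [7]. Determinantal conditions for local uniqueness when $B=0$ are due to Lu and Robinson [8]. Coderivative conditions for the Aubin property of quasi-variational inequalities were given by Mordukhovich and Outrata [12] and, under nondegeneracy, by Gfrerer and Outrata [5].

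For every $B$, the graph of $S$ is linearly isomorphic to that of $F_2$. One may thus ask how much of the uniqueness theorem of [4] survives when the fixed normal-cone operator is replaced by $F_2$. We answer by bounding $\nu$ from both sides. Let $m$ be the number of active constraints, $r$ the rank of the active rows of $A$, and $d=m-r$ the *defect*. Among the problems with the Aubin property and at most $m$ active constraints, the largest multiplicity is as follows.

| Class of problems | Largest $\nu$ |
|---|---|
| $r\le2$, or $d\le1$, or $\operatorname{rank}B\le1$ | $1$ |
| $n=3$, or $d=2$ (with $m\ge3$) | $\lfloor (m-1)/2\rfloor$ |
| $n\ge3$ fixed, $B$ arbitrary | $\Theta(m^{\lfloor (n-1)/2\rfloor})$ |
| $n\ge3$ fixed, $B$ has at most two nonzero columns | $\Theta(m^{\lfloor (n-1)/2\rfloor})$ |
| $n\ge3$ and $\tau\ge2$ fixed, $B$ has at most $\tau$ nonzero rows | $\Theta(m^{\lfloor (n-3)/2\rfloor})$ |
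| $d$ fixed, $n$ arbitrary | $\Theta(m^{\lfloor d/2\rfloor})$ |

The main construction is Theorem 4.2. For odd $n\ge3$ it yields, in particular, $2^{(n-1)/2}$ solutions from $2n-1$ constraints and a matrix $B$ of rank at most two. We do not determine the leading constants in the last four lines of the table.

Several ingredients come from earlier work. It is classical that an open piecewise linear map of the plane can wind several times around the origin; see [15]. Upper bounds of the shape (3.2) below, one half of McMullen's number for a configuration and for its Gale dual, were obtained by Bihan [2] for the topological degree of sparse polynomial maps. A large degree is not enough for our examples, because the Aubin property requires *all* feasible bases to have the same orientation. To achieve this we adapt the deformed products of Amenta and Ziegler [1] and use the Gale diagrams of cyclic polytopes [17].

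Section 2 expresses $\nu$ as a number of index sets. Section 3 contains the upper estimates, and Section 4 the examples.

## 2. Piecewise linear maps and the multiplicity

Put $C=A-B$. Constraints with $C_ix_0<(b_0)_i$ play no role locally, so we delete them. After a translation we may assume
$$x_0=0,\qquad b_0=0,\qquad q_0=-v_0,\qquad A,B\in\mathbb R^{m\times n}.$$
The Aubin property will always refer to this point. We have $x\in S(q,b)$ if and only if there are $\lambda,s\in\mathbb R^m_+$ with

$$Mx+A^T\lambda=-q,\qquad Cx+s=b,\qquad\langle\lambda,s\rangle=0.\tag{2.1}$$

For $I\subset J=\{1,\dots,m\}$, let $\bar I=J\setminus I$, let $A_I$ consist of the rows indexed by $I$, and let $\operatorname{pos}A_I=\{A_I^T\lambda_I:\lambda_I\ge0\}$. Call $I$ *independent* if these rows are linearly independent. Set
$$\mathcal I=\{I\text{ independent}: v_0\in\operatorname{pos}A_I\},\qquad K_I=\begin{pmatrix}M&A_I^T\\-C_I&0\end{pmatrix},$$
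with $K_\emptyset=M$. The identity matrix is $E$, and $\operatorname{rge}A$ is the range of $A$. We shall use two known facts.

**(F1)** Let $G:\mathbb R^N\to\mathbb R^N$ be linear on each of finitely many full-dimensional polyhedral cones covering $\mathbb R^N$. Then $G$ is open if and only if the determinants of its pieces have a common nonzero sign. In that case $G$ is surjective and $G^{-1}$ is Lipschitz in the Hausdorff metric. See [6] and [15, Section 2.3].

Such an open map is proper, so it has a Brouwer degree. A point whose preimages are all interior to the cones has exactly $|\deg G|$ preimages. Since these points are dense and $G$ is open, no point has more.

**(F2)** By McMullen's upper bound theorem [10], a $k$-dimensional polytope with at most $m$ facets, $m>k\ge1$, has at most
$$\varphi(m,k)=\binom{m-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{m-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}$$
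vertices. Note that $\varphi(m,2)=m$, and that $\varphi(m,k)=O(m^{\lfloor k/2\rfloor})$ for fixed $k$.

If $I\in\mathcal I$ and $K_I$ is nonsingular, let $(x^I,\lambda^I)(v,b)$ be the solution of
$$Mx+A_I^T\lambda_I=v,\qquad C_Ix=b_I.$$
We call $I$ *admissible* at $(v,b)$ if $\lambda^I\ge0$ and $C_{\bar I}x^I\le b_{\bar I}$, and *strictly admissible* if all these inequalities are strict. The first lemma is an application of the usual normal-map argument.

**Lemma 2.1.** *The map $S$ has the Aubin property if and only if*

(a) *$A^T\lambda=0$ and $\lambda\ge0$ imply $\lambda=0$, and*

(b) *the numbers $\det K_I$, $I\in\mathcal I$, have a common nonzero sign.*

*In this case $1\le\nu<\infty$. Moreover, if $(v,b)$ is close to $(v_0,0)$ and every set admissible at $(v,b)$ is strictly admissible, then there are exactly $\nu$ such sets.*

*Proof.* The set $\Delta(A,\beta)$ is nonempty precisely for $\beta$ in the polyhedral cone $D=\operatorname{rge}A+\mathbb R^m_+$. By polarity, (a) means $D=\mathbb R^m$. For $(z,\beta)\in\mathbb R^n\times D$, let $x$ be the metric projection of $z$ on $\Delta(A,\beta)$, and put
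$$\Phi(z,\beta)=(Mx+z-x,\ \beta-Bx).$$
The map $(q,b,x)\mapsto(x-Mx-q,\ b+Bx)$ is a bijection of $\operatorname{gph}S$ onto $\mathbb R^n\times D$. Under it, $\Phi$ corresponds to $(q,b,x)\mapsto(-q,b)$.

For independent $I$, set $s_I=0$ and define linear maps of $(x,\lambda_I,s_{\bar I})$ by
$$\Psi_I=(x+A_I^T\lambda_I,\ Ax+s),\qquad \Phi_I=(Mx+A_I^T\lambda_I,\ Cx+s).$$
The map $\Psi_I$ is nonsingular. By Carathéodory's theorem, the full-dimensional polyhedra $Z_I=\Psi_I\{\lambda_I\ge0,\ s_{\bar I}\ge0\}$ cover $\mathbb R^n\times D$. On $Z_I$ we have $\Phi=\Phi_I\Psi_I^{-1}$, and
$$\det(\Phi_I\Psi_I^{-1})=\det K_I/\det(A_IA_I^T).$$
Both $\Phi$ and the metric projection are piecewise linear on a convex set, hence Lipschitz. The reference point $\omega_0=(v_0,0)$ belongs to $Z_I$ exactly when $I\in\mathcal I$. Thus $\Phi(\omega_0+h)=\omega_0+G(h)$ for small $h\in\mathbb R^n\times D$, where $G$ is piecewise linear with pieces $\Phi_I\Psi_I^{-1}$, $I\in\mathcal I$.

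Suppose that $S$ has the Aubin property. Then $\Phi$ maps relatively open sets near $\omega_0$ to open sets. If $D\ne\mathbb R^m$, take a point near $\omega_0$ that is relatively interior to a facet of $\mathbb R^n\times D$ and lies on no face of codimension at least two of any $Z_I$. Around this point $\Phi$ is a single linear map on a half-ball, so it is not open. This proves (a). By homogeneity $G$ is open, and (F1) gives (b).

Conversely, (a), (b) and (F1) show that $G^{-1}$ is Lipschitz, with $G^{-1}(0)=\{0\}$. For $(v,b)$ near $\omega_0$, the solutions in $S(-v,b)$ near $0$ correspond bijectively, through a Lipschitz map, to the points of $G^{-1}(v-v_0,b)$. Hence $S$ has the Aubin property and $\nu=|\deg G|$.

Finally, these preimages are the points given by the admissible sets. A strictly admissible $I$ gives an interior point of $Z_I$ whose active set is $I$. The last assertion follows. □

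We say that the problem is in *basic form* if $v_0$ is not a nonnegative combination of fewer than $n$ rows of $A$. Then $r=n$, every $I\in\mathcal I$ has $n$ elements, and

$$\det K_I=\det A_I\,\det C_I\qquad(I\in\mathcal I).\tag{2.2}$$

The members of $\mathcal I$ are the supports of the vertices of
$$\Lambda=\{\lambda\ge0:A^T\lambda=v_0\}.$$
These vertices are nondegenerate, so under (a) the set $\Lambda$ is a simple polytope of dimension $d$. Call $b$ *generic* if no $x$ satisfies $n+1$ of the equations $C_ix=b_i$. This excludes finitely many proper subspaces of $\mathbb R^m$.

**Lemma 2.2.** *If a problem in basic form has the Aubin property, then for every generic $b$*

$$\nu=\big|\{I\in\mathcal I:\ CC_I^{-1}b_I\le b\}\big|.\tag{2.3}$$

*Proof.* For small $\theta>0$ and every $I\in\mathcal I$, we have $x^I(v_0,\theta b)=\theta C_I^{-1}b_I$ and $\lambda^I(v_0,\theta b)>0$. By genericity, admissible sets are strictly admissible. Apply Lemma 2.1. □

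The sets occurring in (2.3) will be called *counted*. In basic form, neither the Aubin property nor $\nu$ depends on $M$.

## 3. Upper estimates for the multiplicity

We first show that degenerate multipliers and the matrix $M$ cannot produce multiplicities beyond those that occur in basic form.

**Lemma 3.1.** *Let $S$ have the Aubin property and let $r\ge1$. There is a problem in basic form, with data $\widehat A,\widehat C\in\mathbb R^{m\times r}$ and $\widehat v\in\mathbb R^r$, that has the Aubin property and the same multiplicity, and satisfies*

$$\operatorname{rge}\widehat A=\operatorname{rge}A,\qquad\operatorname{rge}\widehat C\subset\operatorname{rge}C.\tag{3.1}$$

*Proof.* Choose $v\in\operatorname{pos}A$ close to $v_0$ and outside the span of any $r-1$ rows. Let $\mathcal B$ be the family of independent sets $I$ with $v\in\operatorname{pos}A_I$. Its members have $r$ elements, and $\emptyset\ne\mathcal B\subset\mathcal I$ if $v$ is close enough to $v_0$.

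We claim that every $I\in\mathcal I$ admissible at $(v,0)$ belongs to $\mathcal B$. Put $x=x^I(v,0)$, so that $C_Ix=0$ and $Cx\le0$. Carathéodory's theorem, applied modulo the span of the rows of $A_I$, gives
$$v=A_I^T\alpha+A_L^T\gamma$$
with $L\subset\bar I$, $\gamma>0$ and $I\cup L$ independent. For $\mu=(\lambda^I-\alpha,-\gamma)$ we have $Mx+A_{I\cup L}^T\mu=0$. Let $\delta_i=C_ix/\mu_i\ge0$ for $i\in L$, and add these numbers to the corresponding diagonal entries of $K_{I\cup L}$. The resulting matrix annihilates $(x,\mu)$. As in the theory of adequate matrices [3], we expand its determinant in principal minors:
$$\sum_{L'\subset L}\Big(\prod_{i\in L'}\delta_i\Big)\det K_{I\cup(L\setminus L')}.$$
All index sets here belong to $\mathcal I$. By (b), the sum is nonzero. Hence $x=0$ and $v\in\operatorname{pos}A_I$, as claimed.

Write $A=\widehat AW^T$ with $W\in\mathbb R^{n\times r}$ of rank $r$, and write $v=W\widehat v$. For $I\in\mathcal B$,
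$$K_I=\begin{pmatrix}M&W\\-C_I&0\end{pmatrix}\begin{pmatrix}E&0\\0&\widehat A_I^T\end{pmatrix}.$$
Thus $(M\ \ W)$ is surjective. Let the $r$ columns of $\binom XY$ be a basis of its kernel, and put $\widehat C=CX$. Completing these columns to a basis of $\mathbb R^{n+r}$ makes the first factor block triangular. Therefore
$$\det K_I=\kappa\det\widehat A_I\det\widehat C_I\qquad(I\in\mathcal B),$$
with $\kappa\ne0$ independent of $I$. The problem with data $\widehat A,\widehat C,\widehat v$ is in basic form, has $\mathcal B$ as its family of index sets, and satisfies (a), (b) and (3.1).

Let $b$ be generic for $\widehat C$ and let $\theta>0$ be small. Admissibility is a closed condition, so by the claim only members of $\mathcal B$ can be admissible at $(v,\theta b)$ in the original problem. For these,
$$x^I(v,\theta b)=\theta X\widehat C_I^{-1}b_I,\qquad\lambda^I(v,\theta b)>0.$$
Such an $I$ is admissible exactly when $\widehat C\widehat C_I^{-1}b_I\le b$, and it is then strictly admissible. By Lemmas 2.1 and 2.2, the two multiplicities agree. □

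**Lemma 3.2.** *If a problem in basic form has the Aubin property and $\dim(\operatorname{rge}A+\operatorname{rge}C)\le n+1$, then $\nu=1$.*

*Proof.* Both ranges have dimension $n$, and their intersection has dimension at least $n-1$. Multiplying $C$ on the right by a nonsingular matrix affects neither (b) nor (2.3). We may therefore assume $C=A-gh^T$ for some vectors $g,h$.

For every $\beta$, the linear program $\max\{\langle v_0,x\rangle:Ax\le\beta\}$ is feasible and bounded. Since the vertices of $\Lambda$ are nondegenerate, its solution $x(\beta)$ is unique. It is continuous and piecewise linear in $\beta$, with pieces $A_I^{-1}\beta_I$, $I\in\mathcal I$.

Fix a generic $b$. The function $\psi(t)=t-\langle h,x(b+tg)\rangle$ has slopes among the numbers
$$1-h^TA_I^{-1}g_I=\det C_I/\det A_I,\qquad I\in\mathcal I,$$
so it is strictly monotone. If $I$ is counted, $x=C_I^{-1}b_I$ and $t=\langle h,x\rangle$, then $Ax\le b+tg$ with equality on $I$. Thus $x=x(b+tg)$ and $\psi(t)=0$. This determines $t$, then $x$, and by genericity $I$. □

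**Theorem 3.3.** (Upper estimates). *Let $S$ have the Aubin property.*

(i) *If $r\le2$, or $d\le1$, or $\operatorname{rank}B\le1$, then $\nu=1$.*

(ii) *If $r\ge3$ and $d\ge2$, then*
$$2\nu<\min\{\varphi(m,r-1),\ \varphi(m,d)\}.\tag{3.2}$$

(iii) *If $r\ge3$ and $B$ has at most $\tau$ nonzero rows, then $\nu=O(m^{\lfloor(r-3)/2\rfloor})$, with a constant depending only on $r$ and $\tau$.*

*Proof.* If $r=0$, then (a) gives $m=0$, and $\nu=1$. Otherwise we pass to the problem of Lemma 3.1. Since $\operatorname{rge}\widehat C\subset\operatorname{rge}\widehat A+\operatorname{rge}B$, Lemma 3.2 settles the case $\operatorname{rank}B\le1$. We now drop the hats, keeping the letter $B$ for the original matrix.

*The estimate in terms of $d$.* If $d=0$, then $|\mathcal I|=1$. Let $d\ge1$, and let $g_1,\dots,g_m$ be the images of the unit vectors in $\mathbb R^m/\operatorname{rge}C\cong\mathbb R^d$. For $I\in\mathcal I$, the vectors $g_i$, $i\in\bar I$, form a basis. The set $I$ is counted exactly when the image of $b$ lies in the cone they generate.

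By (2.3), these $|\mathcal I|$ simplicial cones cover almost every point of $\mathbb R^d$ exactly $\nu$ times. Each occupies at most half of the unit ball, and less than half if $d\ge2$. For $d=1$, the polytope $\Lambda$ is a segment, so $|\mathcal I|=2$ and $\nu=1$. For $d\ge2$ we obtain $2\nu<|\mathcal I|\le\varphi(m,d)$.

*The estimate in terms of $r$.* For generic $b$, the polyhedron $P=\{x\in\mathbb R^r:Cx\le b\}$ is nonempty, pointed and simple. The counted sets are the active sets of $\nu$ of its vertices.

No two of these vertices are adjacent. Suppose, on the contrary, that $I$ and $I'=(I\setminus\{i\})\cup\{j\}$ are both counted, where $i\in I$ and $j\notin I$. Let $\alpha$ be the coefficient of $A_i$ when $A_j$ is expanded in the rows of $A_I$, and define $\gamma$ likewise for $C$. Comparing the two positive representations of $v_0$ gives $\alpha>0$. By (b) and (2.2), $\alpha\gamma>0$. However, the vector $u$ from the first vertex to the second satisfies $C_{I\setminus\{i\}}u=0$ and $C_iu<0<C_ju$. This gives $\gamma<0$, a contradiction.

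Now take a generic $b$ close to $(-1,0,\dots,0)$. If $C_I$ is square and nonsingular and $1\notin I$, then $C_I^{-1}b_I$ is close to $0$ and violates the first constraint. So all vertices of $P$ lie on the facet
$$P_1=\{x\in P:C_1x=b_1\}.$$
This is a simple polyhedron of dimension $k=r-1$ with at most $m-1$ facets. If $k\le1$, any two of its vertices are adjacent, and $\nu=1$.

Let $k\ge2$. The graph of a simple $k$-polytope is $k$-regular. Hence a set of pairwise nonadjacent vertices contains at most half of the vertices, and less than half if it misses both ends of some edge. If $P_1$ is bounded, then $2\nu\le\varphi(m-1,k)<\varphi(m,k)$. If it is unbounded, cut it beyond all its vertices to obtain a simple polytope with one more facet. The new facet contains an edge with no counted end, so again $2\nu<\varphi(m,k)$. This proves (i) and (ii).

*Few nonzero rows.* Call $i$ *moving* if $B_i\ne0$. By (i) and (ii), we may assume that some index is moving and that $m>\tau$. Number the rows so that $1$ is not moving, and choose $b$ as above.

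For a moving $i$, let $L$ consist of $i$ and all nonmoving indices. If $L$ contains a counted set, the subproblem with rows $L$ is in basic form and satisfies (a) and (b). By (3.1) and $\operatorname{rank}B_L\le1$, Lemma 3.2 applies to it. Every counted subset of $L$ is also counted in the subproblem, so there is only one. Thus at most $\tau$ counted sets have fewer than two moving indices.

Every other counted set contains $1$ and two moving indices. The corresponding vertex lies on one of at most $\binom\tau2$ faces of $P$ of dimension $r-3$. By (F2), applied after truncation if necessary, each of these faces has $O(m^{\lfloor(r-3)/2\rfloor})$ vertices. □

**Remark 3.4.** By the Mordukhovich criterion [11] and a linear change of variables, $S$ has the Aubin property exactly when no nonzero limiting normal $(x^*,b^*,v^*)$ to $\operatorname{gph}F_2$ at $(0,0,v_0)$ satisfies
$$x^*+B^Tb^*=M^Tv^*.\tag{3.3}$$
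The upper estimate of this normal cone in [16, Theorem 4.3] contains the subspace
$$\{(-A^Tb^*,b^*,v^*):\ b^*\in\mathbb R^m,\ v^*\in\ker A\},$$
as one sees by taking $I'=J$ and $Q=\ker A$ there. This subspace has dimension $n+d$, while (3.3) consists of $n$ equations. So the estimate can verify the criterion only if $d=0$, and Theorem 3.3 then improves the conclusion to local uniqueness, whatever $B$ is. The next section shows how badly this improvement fails for the exact normal cone.

## 4. Problems with large multiplicity

Fix integers $p,k\ge1$. For $j=1,\dots,2k$, define vectors of $\mathbb R^2$ by
$$a_j=(-1)^{j+1}(1,j),\qquad c_j=(1,-j).$$
For $y_0,\dots,y_p\in\mathbb R^2$, let $\rho(y_0,\dots,y_p)\in\mathbb R^{2kp}$ have the components
$$\rho_{l,j}=\langle a_j,y_l\rangle-\langle c_j,y_{l-1}\rangle\qquad(1\le l\le p,\ 1\le j\le2k).$$
The indices $(l,j)$ with a given $l$ form the $l$-th *block*. Define matrices $\bar A,\bar C$ acting on $y=(y_1,\dots,y_p)$ by
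$$\bar Ay=\rho(0,y_1,\dots,y_{p-1},y_p),\qquad\bar Cy=\rho(y_p,y_1,\dots,y_{p-1},0).$$
Let $\bar v\in\mathbb R^{2p}$ have $(1,0)$ as its last pair of components and zeros elsewhere. Put $w_{l,j}=\varepsilon^lj^2$, where $\varepsilon>0$. We add a variable $t$ and a row with index $0$, and set

$$A=\begin{pmatrix}1&0\\w&\bar A\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\w&\bar C\end{pmatrix},\qquad v_0=(R,\bar v).\tag{4.1}$$

For $x=(t,y)$, the vector $Bx=(A-C)x$ depends only on $y_p\in\mathbb R^2$.

Call a pair $i<j$ *good* if $i$ is odd and $j$ is even. A *good set* $L$ consists of one good pair $i_l<j_l$ in each block.

**Lemma 4.1.** *Let $\Gamma=\{\lambda\ge0:\bar A^T\lambda=\bar v\}$.*

(i) *For every good set $L$, $\det\bar A_L=\det\bar C_L=\prod_l(i_l-j_l)$.*

(ii) *Every point of $\Gamma$ has at least $2p$ positive components. Those with exactly $2p$ are the vertices, and their supports are precisely the good sets.*

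(iii) *An unbounded edge issuing from the vertex with support $L$ has a direction $\mu\ge0$ supported in $L\cup\{(l,h)\}$, where $\mu_{l,h}=1$ and $h\notin[i_l,j_l]$.*

(iv) *For every good set $L$, the vector $\sigma(L)=w-\bar C\bar C_L^{-1}w_L$ satisfies*
$$\sigma_{l,h}(L)=\varepsilon^l(h-i_l)(h-j_l)+O(\varepsilon^{l+1})\qquad(\varepsilon\to0).\tag{4.2}$$

*Proof.* (i) The matrix $\bar A_L$ is block triangular, and its diagonal blocks have rows $a_{i_l},a_{j_l}$. Moving the last two columns of $\bar C_L$ to the front is an even permutation. It gives a block triangular matrix whose diagonal blocks have rows $-c_{i_l},-c_{j_l}$. In both cases the $l$-th block has determinant $i_l-j_l$.

(ii) The convex cone $K=\{(\xi,\eta):\xi>0,\ \eta<\xi\}$ contains $(1,0)$ and every $c_j$. For $(\xi,\eta)\in K$ and $i<j$,
$$(\xi,\eta)=\frac{j\xi-\eta}{j-i}\,(1,i)-\frac{i\xi-\eta}{j-i}\,(1,j),$$
and both fractions are positive. So a vector of $K$ is not a multiple of any $a_j$, and it is a nonnegative combination of $a_i,a_j$ exactly when the pair is good.

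The equations defining $\Gamma$ are
$$\sum_j\lambda_{p,j}a_j=(1,0),\qquad\sum_j\lambda_{l,j}a_j=\sum_j\lambda_{l+1,j}c_j\quad(l<p).\tag{4.3}$$
By downward induction on $l$, all right-hand sides lie in $K$. Each block therefore has at least two positive components, and if it has exactly two, they form a good pair. Conversely, for every good $L$ the equations can be solved from $l=p$ downward with support $L$. By (i), the solution is a vertex. Since a vertex has at most $2p$ positive components, (ii) follows.

(iii) The vertex is nondegenerate, so exactly one new component $(l,h)$ becomes positive along the edge. The direction $\mu$ is nonnegative because the edge is unbounded; normalize it by $\mu_{l,h}=1$. The homogeneous version of (4.3) shows successively that $\mu$ vanishes in the blocks $p,p-1,\dots,l+1$. Hence
$$a_h+\mu_{l,i_l}a_{i_l}+\mu_{l,j_l}a_{j_l}=0.$$
If $i_l<h<j_l$, then $(1,h)$ is a positive combination of $a_{i_l}$ and $-a_{j_l}$. The two coefficients in the last display would then have opposite signs, which is impossible.

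(iv) Rename the last pair of unknowns $y_0$ and put $y_p=0$. The system $\bar C_Ly=w_L$ becomes
$$-\langle c_j,y_{l-1}\rangle=\varepsilon^lj^2-\langle a_j,y_l\rangle\qquad(j\in\{i_l,j_l\},\ 1\le l\le p).$$
Downward induction gives $y_{l-1}=\varepsilon^l(i_lj_l,\ i_l+j_l)+O(\varepsilon^{l+1})$. Substituting this into
$$\sigma_{l,h}(L)=\varepsilon^lh^2+\langle c_h,y_{l-1}\rangle-\langle a_h,y_l\rangle$$
yields (4.2). □

**Theorem 4.2.** (Lower estimate; the case of two nonzero columns). *Let $p,k\ge1$, $n=2p+1$ and $m=2kp+1$. Choose first $\varepsilon>0$ sufficiently small and then $R$ sufficiently large in (4.1). Then $B$ has at most two nonzero columns and, for every $M$, the problem is in basic form, has the Aubin property, and has multiplicity $\nu=k^p$.*

*Proof.* By (4.2), we can fix $\varepsilon$ so that $\sigma_{l,h}(L)$ has the sign of $(h-i_l)(h-j_l)$ for all good $L$ and all $(l,h)\notin L$. Take $R$ larger than the value of $\langle w,\lambda\rangle$ at every vertex of $\Gamma$. Condition (a) holds because the first column of $A$ is positive. We have
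$$\Lambda=\{(R-\langle w,\lambda\rangle,\ \lambda):\ \lambda\in\Gamma,\ \langle w,\lambda\rangle\le R\}.$$
By Lemma 4.1(ii) and the choice of $R$, every point of $\Lambda$ has at least $2p+1$ positive components. So the problem is in basic form.

A vertex of $\Lambda$ comes either from a vertex of $\Gamma$ or from the intersection of an unbounded edge of $\Gamma$ with the hyperplane $\langle w,\lambda\rangle=R$. In the first case its support is $I=\{0\}\cup L$ with $L$ good, and
$$\det A_I\det C_I=\det\bar A_L\det\bar C_L>0.$$
In the second case $I=\{(l,h)\}\cup L$, as in Lemma 4.1(iii). Since $\bar A^T\mu=0$,
$$w_{l,h}-\bar A_{l,h}\bar A_L^{-1}w_L=\langle w,\mu\rangle>0.$$
Taking Schur complements, we get
$$\det A_I\det C_I=\det\bar A_L\,\det\bar C_L\ \langle w,\mu\rangle\ \sigma_{l,h}(L).$$
This is positive, because $h\notin[i_l,j_l]$. By (2.2) and Lemma 2.1, $S$ has the Aubin property.

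Let $\bar b$ have $-1$ in row $0$ and zeros elsewhere. If $I\in\mathcal I$ and $0\notin I$, then $C_I^{-1}\bar b_I=0$, which violates row $0$. If $I=\{0\}\cup L$, then $C_I^{-1}\bar b_I=(-1,\bar C_L^{-1}w_L)$, and its slack in the rows other than $0$ is $\sigma(L)$.

The vector $\sigma(L)$ is positive outside $L$ when $j_l=i_l+1$ for every $l$, and it has a negative component otherwise. Each block has $k$ good pairs of consecutive integers. Formula (2.3), applied at a generic $b$ close to $\bar b$, gives $\nu=k^p$. □

**Corollary 4.3.** (The case of two nonzero rows). *For $p,k\ge1$, $n=2p+3$ and $m=2kp+3$, there is a problem in basic form with the Aubin property and $\nu=k^p$ in which $B$ has two nonzero rows.*

*Proof.* Write the matrix $B$ of Theorem 4.2 as $B'B''$, where $B''x=y_p$. Add two variables and two rows by setting
$$\widetilde A=\begin{pmatrix}A&-B'\\0&E\end{pmatrix},\qquad\widetilde C=\begin{pmatrix}A&-B'\\-B''&E\end{pmatrix},\qquad\widetilde v_0=(v_0,R',R').$$
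Only the two new rows of $\widetilde A-\widetilde C$ are nonzero, and (a) is inherited.

The multipliers are the vectors $(\lambda,\ (R',R')+B'^T\lambda)$ with $\lambda\in\Lambda$, provided $R'$ is so large that the last two components are positive on the polytope $\Lambda$. Thus the problem is in basic form, and its index sets are the sets $I\in\mathcal I$ with both new indices added. The corresponding determinants are $\det A_I$ and $\det C_I$, so (b) holds.

For the right-hand side $(b,0)$, the corresponding slacks in the old rows are $b-CC_I^{-1}b_I$. Take $b$ generic and apply (2.3) at a generic vector close to $(b,0)$. The count is unchanged. □

If $B$ is unrestricted, the moment curve gives examples that are also of optimal order for fixed defect.

**Theorem 4.4.** (Lower estimate; the case of arbitrary $B$). *For all $n\ge1$ and $d\ge0$, there is a problem in basic form with $m=n+d$ that has the Aubin property and*
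$$\nu=\binom{\lfloor(n-1)/2\rfloor+\lfloor d/2\rfloor}{\lfloor d/2\rfloor}.\tag{4.4}$$

*Proof.* Replacing $(A,C,v_0)$ by
$$\big(\operatorname{diag}(A,1),\ \operatorname{diag}(C,1),\ (v_0,1)\big)\tag{4.5}$$
raises $n$ and $m$ by one and preserves the basic form, (a), (b) and $\nu$. So we may assume $n=2p+1$. For $n=1$, take $A=C=(1,\dots,1)^T$ and $v_0=1$. For $n\ge3$, put $v_0=(1,0,\dots,0)$ and
$$A_j=\big(1,\ (-1)^j,\ (-1)^jj,\ \dots,\ (-1)^jj^{n-2}\big),\qquad C_j=(1,j,\dots,j^{n-1})\qquad(j\in J).$$
Condition (a) is clear. After deletion of the first column, any $n-1$ rows of $A$ are independent. Hence the problem is in basic form.

Let $I=\{j_1<\dots<j_n\}$, and let $V_h>0$ be the Vandermonde determinant of the nodes $I\setminus\{j_h\}$. Up to a factor, the only linear dependence among the shortened rows has coefficients $(-1)^{h+j_h}V_h$. Thus $I\in\mathcal I$ exactly when, for some $e\in\{0,1\}$, we have $j_h\equiv h+e\pmod 2$ for all $h$. For such $I$, expansion along the first column gives
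$$\det A_I=-(-1)^{j_1+\dots+j_n}\sum_h(-1)^{h+j_h}V_h=-(-1)^{n(n+1)/2+(n+1)e}\sum_hV_h.$$
Since $n$ is odd, the sign does not depend on $e$. Also $\det C_I>0$. So (b) holds.

Take $b_j=j^n$. This vector is generic, because a monic polynomial of degree $n$ has at most $n$ roots. The slack of $C_I^{-1}b_I$ in row $j$ is $\prod_{i\in I}(j-i)$. It is nonnegative for all $j$ exactly when each $j\in\bar I$ has an even number of elements of $I$ above it. This means that $I$ consists of $1$ and $p$ disjoint pairs of consecutive integers in $\{2,\dots,m\}$.

Such a set belongs to $\mathcal I$ exactly when each pair has the form $\{2h,2h+1\}$. There are $\lfloor(m-1)/2\rfloor=p+\lfloor d/2\rfloor$ pairs of this form, and any $p$ of them may be chosen. This proves (4.4). □

**Theorem 4.5.** (The largest multiplicity). *Among the problems (1.1) with the Aubin property and at most $m$ active constraints, the largest multiplicity is*

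(i) *$\lfloor(m-1)/2\rfloor$ in each of the classes $n=3$ and $d=2$, for $m\ge3$;*

(ii) *$\Theta(m^{\lfloor(n-1)/2\rfloor})$ for fixed $n\ge3$, whether $B$ is arbitrary or has at most two nonzero columns;*

(iii) *$\Theta(m^{\lfloor(n-3)/2\rfloor})$ for fixed $n\ge3$ and $\tau\ge2$, if $B$ has at most $\tau$ nonzero rows;*

(iv) *$\Theta(m^{\lfloor d/2\rfloor})$ for fixed $d$ and arbitrary $n$.*

*Proof.* The upper bounds follow from Theorem 3.3, since $r\le n$ and $\varphi(m,2)=m$. Theorem 4.4 gives the lower bounds in (i) and (iv).

For (ii), use Theorem 4.2 with $p=\lfloor(n-1)/2\rfloor$. For (iii), use Corollary 4.3 with $p=\lfloor(n-3)/2\rfloor$, the cases $n=3,4$ being trivial. In both constructions take $k=\lfloor(m-4)/(2p)\rfloor$ for large $m$. If $n$ is even, apply (4.5), which adds only a zero row and a zero column to $B$. □

**Remark 4.6.** No assumption on the single-valued part of (1.1) near the reference point can exclude these examples. In basic form, a vector close to $v_0$ lies in $\operatorname{pos}A_L$ exactly when $L$ contains a member of $\mathcal I$. The local solution sets therefore stay the same if $Mx+q$ is replaced by any continuous function of $x$ and a parameter that equals $-v_0$ at the reference point. In particular, the examples work with $M=E$.

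**Remark 4.7.** Let $S$ have the Aubin property. The proof of Lemma 2.1 shows that there are exactly $\nu$ local solutions for almost every parameter close to the reference one. If $\nu>1$, then $S$ has no continuous local selection through the reference solution. Indeed, such a selection would give a continuous local right inverse of $G$ fixing $0$. By invariance of domain its image would be a neighborhood of $0$. Then $G$ would be injective near $0$, and by homogeneity everywhere.

The estimates (3.2) and (4.4) have the same order in $m$ for fixed $n$, but their constants differ when $n\ge4$. This leaves the following problem open.

**Question.** *For fixed $n=2p+1\ge5$, is the largest multiplicity asymptotic to $(m/2)^p/p!$, the value given by Theorem 4.4?*
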